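# Sharp thresholds and efficiency for alternating kernel and mixture estimates of normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the alternating kernel and mixture algorithm of Priebe and Marchette, stopped by integrated squared error at a threshold $c_n\to0$. The targets are finite normal mixtures with component variances strictly inside the sieve bounds. At one exceptional value of the target's variance the published consistency theorems fail. Away from that value, the order estimate is strongly consistent for all targets if and only if $n^{4/5}c_n\to\infty$ and the variance floors in use decrease strictly. With such floors and $n^{-1}\log\log n\ll c_n\ll n^{-4/5}$, it converges to the true order plus one on a nonempty open set of targets of every order. One extra fit per iteration lowers the critical threshold to order $n^{-1}\log\log n$. Finally, if the kernel variances are distinct and are subtracted from the fit, the least squares step tends to the EM step as the bandwidth grows. Iterating it from a consistent start attains the information bound. With the ordinary normal kernel and at least two components, the asymptotic covariance stays away from that bound, uniformly over fixed bandwidths.

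*Keywords:* Mixture complexity; Filtered kernel estimator; Minimum distance; EM algorithm

## 1. Introduction

A natural way to choose the number of components in a mixture is to fit mixtures of increasing order to a kernel estimate and to stop when the fit no longer changes. Priebe and Marchette (2000) added feedback to this scheme: each fitted mixture sets the local bandwidths of the next kernel estimate. They stated that the resulting alternating kernel and mixture (AKM) algorithm is consistent. For a normal mixture target they also stated that it recovers the true order, using thresholds $c_n=n^{-4/5+\beta}$ with $0<\beta<4/5$.

In this article we determine how far these conclusions can be improved for normal mixture targets. The exponent $4/5$ cannot be improved, because the algorithm compares fits to two different kernel estimates, one of which is filtered by a mixture that is a step behind. This lag can produce an error of exactly one component. The same ingredients, used differently, reach both the iterated logarithm threshold and the Cramér–Rao bound.

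### 1.1. Finite mixture models

Let $\varphi(\cdot;\mu,v)$ be the normal density with mean $\mu$ and variance $v$. Write $f_\theta=\sum_{t=1}^m w_t\varphi_t$, where $\varphi_t=\varphi(\cdot;\mu_t,v_t)$ and $\theta\in\mathbb R^{3m-1}$. The norm and inner product are those of $L^2(\mathbb R)$, and $d(f,g)=\|f-g\|^2$.

The sieve $\mathscr F_m$ consists of the mixtures with at most $m$ components and variances in $[l_m,u_m]$. The means are unrestricted. Here $0<l_m<u_m$, the floors $l_m$ are nonincreasing with limit $0$, and the $u_m$ are nondecreasing with limit $\infty$. Let $\mathscr M_m$ be the set of mixtures with exactly $m$ distinct components, positive weights, and variances in $(l_m,u_m)$.

Throughout, $X_1,\dots,X_n$ are independent with density $f_0=f_{\theta_0}\in\mathscr M_{m_0}$ and variance $\sigma^2$, and
$$\varepsilon_n=(n^{-1}\log\log n)^{1/2}.$$
Nonzero polynomial multiples of distinct normal densities are linearly independent, as one sees from their tails. Hence the partial derivatives of $f_\theta$ at $\theta_0$ span a space $T$ of dimension $3m_0-1$, and the Fisher information $I$ is positive definite. We write $\Pi$ for the orthogonal projection onto $T$.

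Later sequential estimators of $m_0$, due to James et al. (2001) and Woo and Sriram (2006), compare values of a Kullback–Leibler or Hellinger criterion. For penalized likelihood in location mixtures, Gassiat and van Handel (2013) showed that the minimal penalty has order $\log\log n$. Gassiat and Naulet (2026) treat separated Gaussian location mixtures. These results do not concern the AKM statistic.

### 1.2. Filtered kernel estimators

For a filtering mixture $f=\sum w_t\varphi_t$ put $\rho_t=w_t\varphi_t/f$. The filtered kernel estimator of Marchette et al. (1996) is
$$\hat g(x)=\frac1n\sum_{i=1}^n\sum_t\rho_t(X_i)\,\varphi(x;X_i,h^2v_t).\tag{1}$$
AKM uses the bandwidth that minimizes the asymptotic mean integrated squared error when $f$ is true. This is $h=H(f)n^{-1/5}$, where
$$H(f)^5=\frac{\sum_{s,t}\{2\pi(v_s+v_t)\}^{-1/2}\int\rho_s\rho_tf}{\|\sum_t w_tv_t\varphi_t''\|^2}.\tag{2}$$
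For a single normal, $H^5=4/3$, which is the normal reference rule.

### 1.3. Alternating kernel and mixture estimators

A *best fit* to $g$ in $\mathscr F_m$ is any minimizer of $d(\cdot,g)$. Best fits to densities in $L^2$ exist by Lemma A.2. The AKM algorithm is as follows.

1. Let $\hat f^1$ be the normal density with the sample mean and variance.
2. Given $\hat f^m$, let $\hat g^m$ be the estimate (1)–(2) with filter $\hat f^m$. Let $\hat f^{m+1}$ be a best fit to $\hat g^m$ in $\mathscr F_{m+1}$.
3. Return $\hat m_n=\min\{m:d(\hat f^m,\hat f^{m+1})<c_n\}$, capped at $n$, and $\hat f^{\hat m_n}$.

The thresholds $c_n>0$ are nonrandom and tend to zero.

Section 2 gives the limits of this algorithm, and Section 3 gives two modifications that pass them. Section 4 is a discussion. All proofs are in the appendix.

## 2. Limits of the AKM algorithm

For a filter $f$ define
$$a_f=H(f)^2\sum_t v_t\rho_t,\qquad b_f=\tfrac12(a_ff_0)''.$$
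Then $n^{-2/5}b_f$ is the leading bias of (1). For the true filter,
$$b_0:=b_{f_0}=\tfrac12H(f_0)^2\sum_t w_tv_t\varphi_t''\in T.$$

Let $\mathscr B$ be the set of best fits to $f_0$ in $\mathscr F_{m_0-1}$ if $m_0\ge3$. If $m_0=2$, let it consist of the normal density with the mean and variance of $f_0$. Put
$$\kappa_-=\inf_{f\in\mathscr B}\|\Pi b_f-b_0\|^2,\qquad \kappa_+=\sup_{f\in\mathscr B}\|\Pi b_f-b_0\|^2 .$$
For $m_0=1$ put $\kappa_\pm=\|b_0\|^2$. These constants are finite, and they coincide when $\mathscr B$ has one element. For $m_0=2$,
$$\kappa_\pm=\frac14\Big\|\sum_{t=1}^2w_t\big\{(4/3)^{2/5}\sigma^2-H(f_0)^2v_t\big\}\varphi_t''\Big\|^2.\tag{3}$$

**Theorem 1.** *Suppose that $l_2>l_3>\cdots$, that $\sigma^2\ne l_2$, and that $c_n/\varepsilon_n^2\to\infty$. Then almost surely $\hat m_n\in\{m_0,m_0+1\}$ for all large $n$. Moreover:*

*(a) If $\liminf n^{4/5}c_n>\kappa_+$, then $\hat m_n\to m_0$ a.s.*

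*(b) If $\limsup n^{4/5}c_n<\kappa_-$, then $\hat m_n\to m_0+1$ and $n^{4/5}d(\hat f^{\hat m_n},f_0)\to\|b_0\|^2>0$ a.s.*

*(c) The constant $\kappa_-$ is positive on all of $\mathscr M_1$, at every member of $\mathscr M_2$ with unequal variances, and on a nonempty open subset of every $\mathscr M_{m_0}$.*

Thus, when $\kappa_->0$, every threshold $n^{-a}$ with $4/5<a<1$ leads to the same wrong order. The fit of order $m_0$ carries the bias of an underfitted filter, whereas the next two fits both carry the bias of the true filter. The delicate point is that the last of these fits is filtered by an overfitted mixture, whose parameters converge slowly.

**Theorem 2.** *(a) The convergence $\hat m_n\to m_0$ a.s. holds for every $m_0$ and every $f_0\in\mathscr M_{m_0}$ with $\sigma^2\ne l_2$ if and only if*
$$n^{4/5}c_n\to\infty\qquad\text{and}\qquad l_2>l_3>\cdots.$$

*(b) Suppose that $n^{4/5}c_n\to\infty$. If $m_0\ge2$, the components of $f_0$ have a common mean, and $\sigma^2=l_2$, then almost surely $\hat m_n\to1$ and $d(\hat f^{\hat m_n},f_0)$ has a positive limit. Such targets exist for every sieve.*

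Part (b) is a boundary case, but it contradicts Theorems 1 and 2 of Priebe and Marchette (2000) as stated. Their Lemma A.1 takes for granted that an additional component changes an imperfect fit. This can fail at the variance floor. Lemma A.5 below is a valid replacement.

## 3. Improved alternation

### 3.1. Removing the lag

Let $\tilde f^m$ be a best fit to $\hat g^m$ in $\mathscr F_m$, and stop at
$$\tilde m_n=\min\{m:d(\tilde f^m,\hat f^{m+1})<c_n\},$$
again capped at $n$. The two mixtures being compared are now fitted to the same kernel estimate.

**Theorem 3.** *Suppose that $l_1>l_2>\cdots$, and let $f_0\in\mathscr M_{m_0}$ be arbitrary. If $c_n/\varepsilon_n^2\to\infty$, then almost surely $\tilde m_n\to m_0$ and the parameters of $\tilde f^{\tilde m_n}$ converge to $\theta_0$, up to order. If $c_n/\varepsilon_n^2\to0$, then almost surely $\tilde m_n>m_0$ infinitely often.*

This is a least squares counterpart of the minimal penalty of Gassiat and van Handel (2013), with unknown component variances and unbounded means.

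### 3.2. Oversmoothing

With the true filter, the bias of (1) only inflates the component variances, so it can be subtracted. There is then no need for a small bandwidth.

Fix the order $m$ and a filter $f_\theta$ with positive weights. In (1) use kernel variances $h^2\tau_t$ with $\tau_1<\dots<\tau_m$. We allow two choices. The first is $\tau_t=v_t$, which is (1) itself and requires distinct variances. The second is $\tau_t=t$, which is always available.

Fit an $m$ component mixture to this estimate by minimizing $d$, with no variance bounds. List its components $(w_t^+,\mu_t^+,v_t^+)$ by increasing variance, and set
$$M_h(\theta)=(w_t^+,\ \mu_t^+,\ v_t^+-h^2\tau_t)_{t\le m}.$$

Let $\mathrm{EM}(\theta)=(w_t',\mu_t',v_t')_{t\le m}$ be the EM update. Its entries are the mass, mean and variance of
$$\nu_t=n^{-1}\sum_i\rho_t(X_i)\delta_{X_i}.$$

**Theorem 4.** *(a) For a fixed sample and a fixed $\theta$ as above, $M_h(\theta)$ exists for all large $h$, and $M_h(\theta)=\mathrm{EM}(\theta)+O(1/h)$ as $h\to\infty$.*

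*(b) Let $m=m_0$. If $\tau_t=v_t$ is used, assume that the true variances are distinct. Let $h_n\to\infty$ at any rate and let $J_n/\log n\to\infty$. Apply $M_{h_n}$ a total of $J_n$ times to a consistent initial estimate. With probability tending to one the result $\hat\theta_n$ is well defined, and*
$$\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,I^{-1}).$$

Theorem 3 supplies both the order and the initial estimate. The next result shows that the filter matters.

**Theorem 5.** *Let $m_0\ge2$. For fixed $h>0$, fit $m_0$ components to the ordinary normal kernel estimate with bandwidth $h$ by minimizing $d$, with no variance bounds, and subtract $h^2$ from the variances. The resulting estimator is asymptotically normal at rate $n^{-1/2}$, and its asymptotic covariance $\Sigma_h$ satisfies*
$$\inf_{h>0}\operatorname{tr}(\Sigma_h-I^{-1})>0 .$$

The inefficiency of integrated squared error fitting is familiar (Scott, 2001). Smoothing the model along with the data was studied by Basu and Lindsay (1994), and Briol et al. (2019) found that a large bandwidth restores efficiency in the normal location model. Cutler and Cordero-Braña (1996) use a mixture-driven kernel estimate with the Hellinger distance. We have not seen the connection between filtering and EM in earlier work.

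## 4. Discussion and conclusions

The threshold $n^{-4/5}$ is a real limit of AKM, and it comes from the order in which the estimates are compared. Priebe and Marchette preferred the filtered kernel to the ordinary one on empirical grounds. Theorems 4 and 5 give a mathematical distinction between the two, although at large bandwidths. The efficient estimator is first-order equivalent to maximum likelihood, and we claim no advantage over that method.

Our results assume global minimization and finite mixture targets. We have not proved that $\kappa_->0$ almost everywhere when $m_0\ge3$. Nor have we analysed the likelihood-based stopping rule used in the simulations of Priebe and Marchette. Their Table 3b does show a similar pattern: at $n=1000$, each of the five two-component targets has its order overestimated in at least 94% of the runs.

## Appendix

Let $P_n,P$ be the empirical and true distributions, with distribution functions $F_n,F$. For Theorems 1–3 we work on the event that $\sup|F_n-F|$ and the errors of the sample mean and variance are $O(\varepsilon_n)$. It has probability one by Chung (1949) and the classical law of the iterated logarithm.

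Let $\mathscr D$ be the set of real linear combinations of at most $K$ normal densities with variances in $[l,u]$. In each proof, $K$ and $[l,u]$ are fixed and large enough to cover the mixtures involved and their differences, including $\hat f^1$ for large $n$. Put
$$|D|_*=\sum_{j=0}^4\big(\|D^{(j)}\|_1+\|D^{(j)}\|_\infty\big).$$

If $\hat f$ is a best fit to $g$ in $\mathscr F_m$ and $f\in\mathscr F_m$, expanding $d(\hat f,g)\le d(f,g)$ gives
$$\|\hat f-f\|^2\le2\langle g-f,\hat f-f\rangle.\tag{A.1}$$

**Lemma A.1.** *(a) If the means of $D\in\mathscr D$ lie in a fixed bounded set, then $|D^{(j)}(x)|\le C_j\|D\|e^{-x^2/(4u)}$.*

*(b) Every sequence in $\mathscr D$ has a subsequence with the following property. Group together the terms whose means and variances differ by $o(1)$. Then every group sum $D_G$ satisfies $\|D_G\|=O(\|D\|)$.*

*(c) $|D|_*\le C\|D\|$ for all $D\in\mathscr D$.*

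**Proof.** (a) Put $\lambda_t=\varphi_t'/\varphi_t=-(x-\mu_t)/v_t$. The operator $\partial-\lambda_t$ lowers the degree of a polynomial multiplying $\varphi_t$. It raises the degree of a polynomial multiplying any other normal density by at most one. Applying it $2^{t-1}$ times, for $t=1,\dots,K$ in turn, therefore annihilates $D$. So $D=y_0$ in a system
$$y_i'=\lambda_{t(i)}y_i+y_{i+1}\quad(0\le i<N),\qquad y_N=0,\tag{A.2}$$
with $N=2^K-1$.

For $x\ge0$ we have $\lambda_t(x)+2x/(3u)\le C-x/(3u)$, and a symmetric bound holds for $x\le0$. Solving (A.2) from the last equation upwards shows that every solution obeys $|y_i(x)|\le C|y(0)|e^{-x^2/(3u)}$. Differentiation adds only polynomial factors.

The norm $\|y_0\|$ is thus continuous in the parameters and the initial vector $y(0)$. It is positive when $y(0)\ne0$, since $y_0\equiv0$ forces every $y_i\equiv0$. By compactness and homogeneity, $|y(0)|\le C\|y_0\|$.

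(b) Pass to a subsequence on which the variances converge and the differences of means converge in $[-\infty,\infty]$. We may assume that each group sum is always zero or never zero, and discard the former.

Recentre and normalize each group sum. By the proof of (a), along a further subsequence it converges in $L^2$ to a nonzero solution of an equation $(\partial-\lambda)^Ny=0$. Such a solution is a polynomial times a normal density. Groups whose means separate to infinity are asymptotically orthogonal. Groups at bounded distance have linearly independent limits. The Gram matrix of the normalized group sums therefore has a positive definite limit.

(c) Along a sequence with $|D|_*/\|D\|\to\infty$, apply (b), and then apply (a) to each recentred group. This gives a contradiction. □

**Lemma A.2.** *Let $g$ be a probability density in $L^2$. Every minimizing sequence for $d(\cdot,g)$ in $\mathscr F_m$ has a subsequence on which each component either has vanishing weight or has convergent parameters. The limit is a best fit.*

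**Proof.** Pass to a subsequence on which all weights, variances and means converge, the last in $[-\infty,\infty]$. Let $e_n$ collect the components with divergent means and positive limiting weights, and let $p$ be the limit of the rest. The minimum equals $\|g-p\|^2+\lim\|e_n\|^2$.

Suppose that $e_n$ contains a component, with limiting weight $w$ and variance $v$. Then $\int(g-p)>0$, so $\langle g-p,\varphi(\cdot;\mu,v)\rangle>0$ for some $\mu$. Move this component to $\mu$. Its nonnegative overlaps with the rest of $e_n$ disappear in the limit. The limiting error therefore falls by at least $2w\langle g-p,\varphi(\cdot;\mu,v)\rangle$, a contradiction. □

**Lemma A.3.** *For mixtures $f\in\mathscr D$, the numerator and denominator of (2) are bounded above and away from zero. Uniformly over these filters and over smooth functions $D$, the estimate (1)–(2) satisfies*
$$\langle\hat g-f_0,D\rangle=(P_n-P)D+n^{-2/5}\langle b_f,D\rangle+O(n^{-4/5})|D|_*.\tag{A.3}$$
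*The first two terms are $O(\varepsilon_n)|D|_*$ and $O(n^{-2/5})|D|_*$, respectively.*

**Proof.** The numerator lies between $(4\pi u)^{-1/2}$ and $(4\pi l)^{-1/2}$. For $k=\sum w_tv_t\varphi_t$, the norms $\|k\|_1$ and $\|k''\|$ are bounded above. Some weight is at least $1/K$, so $\|k\|_\infty$ is bounded below. Fourier inversion gives $\|k\|_\infty\le R\|k\|_1+CR^{-3/2}\|k''\|$ for every $R>0$. Taking $R$ small bounds $\|k''\|$ below.

Put $p_t=w_t\varphi_t$, omitting zero weights. Then
$$|\rho_t'|\le\sum_s\rho_s\rho_t\,\big|(\log (p_t/p_s))'\big|\le\sum_s\Big|\Big(\frac{p_t}{p_s+p_t}\Big)'\Big| .$$
Since $\log(p_t/p_s)$ has degree at most two, each term on the right has integral at most 2. Thus $a_f$ has bounded supremum and bounded total variation.

Taylor's formula gives
$$\langle\hat g,D\rangle=P_n\big(D+\tfrac12n^{-2/5}a_fD''\big)+O(n^{-4/5})|D|_* .$$
Now use $|(P_n-P)k|\le\sup|F_n-F|\,\|k'\|_1$ for $k=D$ and $k=a_fD''$, together with $\langle b_f,D\rangle=\frac12\int a_ff_0D''$. □

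Two consequences will be used repeatedly. First, for fixed $m$, best fits to these kernel estimates form a minimizing sequence for $d(\cdot,f_0)$ in $\mathscr F_m$. Second, along a subsequence as in Lemma A.2, $H(f)$ converges and $a_f$ converges boundedly and pointwise. Hence $\Pi b_f$ converges to its value at the limit.

The exponent $1/4$ in the next lemma is the one found by Ho and Nguyen (2016) for a single superfluous component; see also Nguyen et al. (2026). We give a direct proof, since our means are unbounded.

**Lemma A.4.** *Put $\delta=\|f-f_0\|$. If $f\in\mathscr F_{m_0+1}$, then $\|(a_f-a_{f_0})f_0\|_1\le C\delta^{1/4}$. If $f\in\mathscr F_{m_0}$, the bound is $C\delta$, and for small $\delta$ the parameters of $f$ are within $C\delta$ of $\theta_0$, up to order.*

**Proof.** It suffices to prove the bounds along a subsequence of any sequence with $\delta\to0$. Apply Lemma A.1(b) to $f-f_0$. A group with no true component has only positive terms, so its total weight is $O(\delta)$. Each true component $\varphi_t$ shares its group with one or two fitted components, and with exactly one if $f\in\mathscr F_{m_0}$.

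Fix such a group. By Lemma A.1(a), its sum has moments $O(\delta)$ up to order four. In particular its fitted weight is $w_t+O(\delta)$. Choose one of its fitted components with probability proportional to weight, and write its mean and variance as $\mu_t+A$ and $v_t+B$. Integrating the monic Hermite polynomials of $\varphi_t$ shows that
$$EA,\quad E(A^2+B),\quad Q_3=E(A^3+3AB),\quad Q_4=E(A^4+6A^2B+3B^2)$$
are all $O(\delta)$. With one fitted component this gives $|A|+|B|=O(\delta)$.

With two fitted components, shift $A$ and $B$ by constants of size $O(\delta)$ so that the first two expectations vanish. Then $Q_3$ and $Q_4$ remain $O(\delta)$. We can write $A=\alpha\xi$ and $A^2+B=\gamma\xi$, where $\xi$ is a two-point variable with mean 0 and variance 1. With $z=E\xi^3$ we have $E\xi^4=1+z^2$ and $(E|\xi|)^2=4/(4+z^2)$. Hence
$$Q_3=3\alpha\gamma-2\alpha^3z,\qquad Q_4=3\gamma^2-2\alpha^4(1+z^2).$$
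The first identity gives $3\alpha^2\gamma^2\le Q_3^2+2\alpha^6z^2$. The second then gives $2\alpha^6\le Q_3^2+\alpha^2|Q_4|$, so $\alpha^4=O(\delta)$. The second identity now also gives $\gamma^2/(4+z^2)=O(\delta)$. Therefore
$$E|A|+E|B|\le|\alpha|+\alpha^2+E|\gamma\xi|=O(\delta^{1/4}).$$

Split each true component in the same proportions as its fitted partners. Match any remaining fitted component with a copy of weight zero. This does not change $a_{f_0}$. For the matched terms $p_j=w_j\varphi_j$ and $p_j^0$ we obtain
$$\sum_j\big\{\|p_j-p_j^0\|_1+\|(p_j-p_j^0)''\|+w_j|v_j-v_j^0|\big\}=O(\eta),$$
where $\eta=\delta^{1/4}$ or $\delta$, as appropriate.

The expression $\rho_i\rho_jf=p_ip_j/\sum_kp_k$ is a Lipschitz function of the nonnegative vector $(p_k)$, and it is at most $\min(p_i,p_j)$. So (2) gives $H(f)-H(f_0)=O(\eta)$. Since $a_ff=H(f)^2\sum v_jp_j$, both terms on the right of
$$(a_f-a_{f_0})f_0=a_f(f_0-f)+(a_ff-a_{f_0}f_0)$$
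have $L^1$ norm $O(\eta)$. □

**Lemma A.5.** *Suppose that $f$ is a best fit to $f_0$ in $\mathscr F_{m+1}$, and that $f$ has at most $m$ components, all with variance greater than $l_{m+1}$. Then $f=f_0$.*

**Proof.** Put $U(\mu)=\langle f_0-f,\varphi(\cdot;\mu,l_{m+1})\rangle$ and $L=\langle f_0-f,f\rangle$. Mixing $f$ with a small amount of $\varphi(\cdot;\mu,l_{m+1})$ stays within $\mathscr F_{m+1}$, so $U\le L$.

On the other hand, $f=\int\varphi(\cdot;\mu,l_{m+1})p(\mu)\,d\mu$ for an everywhere positive density $p$. Thus $\int Up=L$, and $U\equiv L$. Since $U$ vanishes at infinity, $U\equiv0$. Taking Fourier transforms gives $f=f_0$. □

### Proof of Theorem 1

*No early stop.* Let $m<m_0$, and suppose that $d(\hat f^m,\hat f^{m+1})\to0$ along a subsequence. By Lemma A.2 the two fits have a common limit point $f$, which is a best fit to $f_0$ in $\mathscr F_{m+1}$ and has at most $m$ components. If $m\ge2$, its variances are at least $l_m>l_{m+1}$. If $m=1$, its variance is $\sigma^2\in(l_2,u_2]$. Lemma A.5 gives $f=f_0$, which is impossible. Since $c_n\to0$, we have $\hat m_n\ge m_0$ eventually.

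*The fits of orders $m_0+1$ and $m_0+2$.* By (A.1), (A.3) and Lemma A.1(c),
$$\|\hat f^m-f_0\|=O(n^{-2/5})\qquad(m=m_0,\ m_0+1).\tag{A.4}$$
For $m=m_0=1$ the error is in fact $O(\varepsilon_n)$, by the definition of $\hat f^1$. Define
$$f_n^*=\sum_tw_t\,\varphi\big(\cdot;\mu_t,\,v_t\{1+H(f_0)^2n^{-2/5}\}\big)=f_0+n^{-2/5}b_0+O(n^{-4/5}),$$
with the remainder in $L^2$. This mixture belongs to $\mathscr F_{m_0}$ for large $n$. By (A.3), (A.4) and Lemma A.4,
$$\langle\hat g^{m_0}-f_n^*,D\rangle=(P_n-P)D+O(n^{-4/5})|D|_*,\tag{A.5}$$
$$\langle\hat g^{m_0+1}-f_n^*,D\rangle=(P_n-P)D+O(n^{-2/5}n^{-1/10})|D|_*.$$
Both are $O(\varepsilon_n)|D|_*$. Using (A.1) with $f=f_n^*$ gives
$$\|\hat f^m-f_n^*\|=O(\varepsilon_n)\qquad(m=m_0+1,\ m_0+2).\tag{A.6}$$
Hence $d(\hat f^{m_0+1},\hat f^{m_0+2})=O(\varepsilon_n^2)$, and $\hat m_n\le m_0+1$ eventually.

*The fit of order $m_0$.* Let $m_0\ge2$. By Lemma A.4, the parameter $\hat\theta$ of $\hat f^{m_0}$ is $\theta_0+O(n^{-2/5})$, and so is interior for large $n$. It satisfies the normal equations $\langle\hat g^{m_0-1}-f_{\hat\theta},\partial_\theta f_{\hat\theta}\rangle=0$. Applying (A.3) to these derivatives gives
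$$n^{2/5}(\hat f^{m_0}-f_0)=\Pi b_{\hat f^{m_0-1}}+o(1)\quad\text{in }L^2 .$$
Every subsequence of the filters $\hat f^{m_0-1}$ has a further subsequence converging to a member of $\mathscr B$. With (A.6), this yields
$$\kappa_-\le\liminf n^{4/5}d(\hat f^{m_0},\hat f^{m_0+1})\le\limsup n^{4/5}d(\hat f^{m_0},\hat f^{m_0+1})\le\kappa_+ .\tag{A.7}$$
For $m_0=1$, (A.7) follows from (A.6) and $\|\hat f^1-f_0\|=O(\varepsilon_n)$. Parts (a) and (b) follow. Note that (A.7) uses no assumption on $c_n$ or $\sigma^2$, and does not need the floors to decrease strictly.

*Part (c).* The case $m_0=1$ is clear. In (3), the two coefficients cannot both vanish if $v_1\ne v_2$.

For $m_0\ge3$, take distinct $v,v_*\in(l_1,u_1)$. Let $f_1\in\mathscr M_{m_0-1}$ have all its variances equal to $v$. Put
$$\phi=\varphi(\cdot;1/w,v_*),\qquad f_0=(1-w)f_1+w\phi,$$
and let $w\to0$. Uniformly in $f\in\mathscr B$ we have $\|f-f_1\|\le2\|f_0-f_1\|\to0$. By Lemma A.4 applied at $f_1$, the parameters of $f$ converge to those of $f_1$. Thus $a_f\to H(f_1)^2v$ uniformly in $x$. Also $H(f_0)\to H(f_1)$ and $\int f_1|\phi^{(4)}|=o(w)$. Consequently
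$$2\langle b_f-b_0,\phi''\rangle=\int(a_f-a_{f_0})f_0\,\phi^{(4)}=w\big\{H(f_1)^2(v-v_*)\|\phi''\|^2+o(1)\big\}.$$
Since $\phi''\in T$, this gives $\kappa_->0$ for small $w$.

Finally, best fits to a convergent sequence of targets form a minimizing sequence for the limiting target. By Lemma A.2, $\kappa_-$ is therefore lower semicontinuous in $\theta_0$, and the set where it is positive is open. □

### Proof of Theorem 2

Suppose that all components of $f_0$ have the same mean, which we take to be 0. Suppose also that $\sigma^2\le l_m$ for some $m\ge2$, and put $\phi_m=\varphi(\cdot;0,l_m)$.

By Jensen's inequality, the characteristic function of $f_0$ is at least $e^{-l_m\omega^2/2}$. That of any $f\in\mathscr F_m$ has real part at most $e^{-l_m\omega^2/2}$. Parseval's identity gives $\langle f_0-\phi_m,f-\phi_m\rangle\le0$. By (A.1), (A.3) and Lemma A.1(c),
$$\|\hat f^m-\phi_m\|^2\le2\langle\hat g^{m-1}-f_0,\hat f^m-\phi_m\rangle=O(n^{-2/5})\|\hat f^m-\phi_m\| .$$
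Hence
$$\|\hat f^m-\phi_m\|=O(n^{-2/5}).\tag{A.8}$$

If $\sigma^2=l_2$, then also $\|\hat f^1-\phi_2\|=O(\varepsilon_n)$. So $d(\hat f^1,\hat f^2)=O(n^{-4/5})$, the algorithm eventually stops at once, and its output tends to $\phi_2\ne f_0$.

Targets with a common mean and any prescribed $\sigma^2$ exist for all large $m_0$. It is enough that $l_{m_0}<\sigma^2<u_{m_0}$, since we can then choose $m_0$ distinct variances near $\sigma^2$ with average $\sigma^2$. This proves (b).

Sufficiency in (a) is Theorem 1(a). For necessity, suppose first that $\liminf n^{4/5}c_n<\infty$. As the means of a two-component target separate, $\sigma^2\to\infty$ while $H(f_0)$ stays bounded. So (3) tends to infinity. For a sufficiently separated target, (A.7) gives $\hat m_n\ne2$ infinitely often.

Suppose next that $n^{4/5}c_n\to\infty$ but $l_m=l_{m+1}$ for some $m\ge2$. Take a target with a common mean, $\sigma^2<l_m$ and $m_0>m$. Then (A.8) holds for both $m$ and $m+1$, with $\phi_m=\phi_{m+1}$. Hence $\hat m_n\le m$ eventually. □

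### Proof of Theorem 3

Early stopping is excluded by Lemmas A.2 and A.5 as before. This now includes $m=1$, since $\tilde f^1\in\mathscr F_1$.

Write $\tilde f=\tilde f^{m_0}$. By (A.1) and (A.5), $\|\tilde f-f_n^*\|=O(\varepsilon_n)$. Together with (A.6) and Lemma A.4, this proves the first assertion.

For the second, put $r=\hat g^{m_0}-\tilde f$, so that $\langle r,D\rangle=O(\varepsilon_n)|D|_*$. Choose $\phi\in\mathscr F_1$ that is not a component of $f_0$, and let $\psi=(\mathrm{Id}-\Pi)(\phi-f_0)$. The function $\psi$ is nonzero and vanishes at infinity, so it has positive variance under $P$.

The residual $r$ is orthogonal to the tangent space at $\tilde f$. The part of $\phi-\tilde f$ orthogonal to that space converges to $\psi$ in $|\cdot|_*$. Also $\tilde f-f_n^*$ is within $o(\varepsilon_n)$ of $T$, since both parameter vectors tend to $\theta_0$. By (A.5),
$$\langle r,\phi-\tilde f\rangle=\langle r,\psi\rangle+o(\varepsilon_n)=(P_n-P)\psi+o(\varepsilon_n).$$
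By the law of the iterated logarithm, this exceeds a fixed positive multiple of $\varepsilon_n$ infinitely often. For those $n$, mixing $\tilde f$ with $\phi$ lowers the squared error by at least $c\varepsilon_n^2$, for some $c>0$. The best fit does at least as well, so
$$c\varepsilon_n^2\le2\langle r,\hat f^{m_0+1}-\tilde f\rangle\le C\varepsilon_n\|\hat f^{m_0+1}-\tilde f\| .$$
Thus $\limsup\varepsilon_n^{-2}d(\tilde f,\hat f^{m_0+1})>0$ a.s. □

### Proof of Theorem 4

We first record a local inverse bound. Let $f_\vartheta$ have $m$ distinct components with positive weights. Suppose that mixtures of $m$ components, with no variance bounds, converge to it in $L^2$. Along subsequences each term converges vaguely to a multiple of a normal law, a multiple of a point mass, or zero. By identifiability, the $m$ terms converge to the $m$ components of $f_\vartheta$. The derivative of the parametrization has full rank, so after relabelling
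$$|\vartheta'-\vartheta''|\le C\|f_{\vartheta'}-f_{\vartheta''}\|\tag{A.9}$$
for all $m$ component mixtures in an $L^2$ neighbourhood of $f_\vartheta$. In particular, best fits exist for all functions sufficiently close to $f_\vartheta$.

(a) Let $\nu_t^\circ=w_t'N(\mu_t',v_t')$. Consider the rescaled kernel estimate and a comparison mixture:
$$G(y)=h\hat g(hy)=\sum_t\int\varphi(y;x/h,\tau_t)\,d\nu_t(x),$$
$$\Gamma(y)=\sum_t\int\varphi(y;x/h,\tau_t)\,d\nu^\circ_t(x)=\sum_tw_t'\,\varphi(y;\mu_t'/h,\ \tau_t+v_t'/h^2).$$
We compare them through the third-order Zolotarev distance
$$Z(\theta)=\sum_t\sup\Big\{\Big|\int k\,d(\nu_t-\nu_t^\circ)\Big|:\ \|k'''\|_\infty\le1\Big\}.$$
The measures $\nu_t$ and $\nu_t^\circ$ have the same moments of orders 0, 1 and 2. We may therefore subtract from $k$ its quadratic Taylor polynomial at 0, and assume that $|k|\le|x|^3$ and $|k'|\le x^2$. In particular $Z(\theta)<\infty$.

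If $\|\chi\|=1$, the function $x\mapsto\langle\chi,\varphi(\cdot;x/h,\tau_t)\rangle$ has third derivative bounded by $Ch^{-3}$. Hence $\|G-\Gamma\|\le Ch^{-3}Z(\theta)$.

As $h\to\infty$, $\Gamma$ tends to $\sum w_t'\varphi(\cdot;0,\tau_t)$. The components of this limit are distinct because the $\tau_t$ are distinct. A best fit to $G$ therefore exists for large $h$, and it is within $2\|G-\Gamma\|$ of $\Gamma$. By (A.9), its parameters are within $Ch^{-3}Z(\theta)$ of those of $\Gamma$. Undoing the scaling multiplies means by $h$ and variances by $h^2$. Therefore
$$|M_h(\theta)-\mathrm{EM}(\theta)|\le CZ(\theta)/h.\tag{A.10}$$

(b) Put $W_n=\int(1+x^4)|F_n-F|\,dx$, which has expectation $O(n^{-1/2})$. On a small ball $\mathscr N$ about $\theta_0$ we have $|\rho_t'|\le C(1+|x|)$ and $|\partial_\theta\rho_t|\le C(1+x^2)$. At $\theta_0$, the function $\rho_tf_0$ is exactly the $t$th weighted normal component $p_t^0$ of $f_0$. For the functions $k$ above, and for $1,x,x^2$, it follows that
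$$\Big|\int k\,d\nu_t-\int k\,p_t^0\Big|\le C(|\theta-\theta_0|+W_n).$$
When $\mathscr N$ and $W_n$ are small, the same bound holds for $|\mathrm{EM}(\theta)-\theta_0|$. It therefore also holds with $\nu_t^\circ$ in place of $\nu_t$. Hence
$$Z(\theta)\le C(|\theta-\theta_0|+W_n).\tag{A.11}$$
Under the same conditions, (A.10) holds with one constant for all $\theta\in\mathscr N$ and all large $h$.

The population EM map fixes $\theta_0$ and has Jacobian $\mathrm{Id}-I_c^{-1}I$ there, where $I_c\ge I$ is the information with the component labels observed (Dempster et al., 1977). This matrix has norm less than one in the norm induced by $I_c$, which we now use for $|\cdot|$ and for $\mathscr N$.

The sample EM map is a smooth function of averages with polynomial envelopes. It and its Jacobian therefore converge uniformly on $\mathscr N$. After shrinking $\mathscr N$, with probability tending to one it is a contraction of $\mathscr N$ with a fixed ratio $q<1$. Its fixed point $\theta_n^*$ is a consistent root of the likelihood equations, so $\sqrt n(\theta_n^*-\theta_0)\Rightarrow N(0,I^{-1})$.

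By (A.10) and (A.11), uniformly on $\mathscr N$,
$$|M_{h_n}(\theta)-\theta_n^*|\le(q+C/h_n)|\theta-\theta_n^*|+O_p(n^{-1/2}/h_n).$$
With probability tending to one, the iterates from a consistent start remain in $\mathscr N$. For any fixed $q'\in(q,1)$ they satisfy
$$|\hat\theta_n-\theta_n^*|\le C(q')^{J_n}+O_p(n^{-1/2}/h_n)=o_p(n^{-1/2}).\qquad\square$$

### Proof of Theorem 5

The kernel estimate is within $O_p(n^{-1/2})$ of $f_0*\varphi(\cdot;0,h^2)$ in $L^2$. By (A.9) and the normal equations, the estimator is asymptotically linear with influence function
$$\iota_h=(P\psi_hS^{\top})^{-1}(\psi_h-P\psi_h).$$
Here $S=\partial_\theta f_{\theta_0}/f_0$ is the score and $\psi_h=\partial_\theta f_{\theta_0}*\varphi(\cdot;0,2h^2)$. Since $P\iota_hS^\top=\mathrm{Id}$,
$$\operatorname{tr}(\Sigma_h-I^{-1})=P|\iota_h-I^{-1}S|^2,$$
with the Euclidean norm on the right.

Suppose that this tends to zero along a sequence of bandwidths. The function $\varphi_1/f_0-1$ is a linear combination of the scores. So $\varphi_1/f_0$ is an $L^2(P)$ limit of functions
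$$y=\text{constant}+\sum_tR_t(x)\,\varphi(x;\mu_t,v_t+2h^2),\qquad\deg R_t\le2 .$$

Differentiate once and then argue as in Lemma A.1. Each such $y$ is the first coordinate of a system of the form (A.2), of fixed length, whose coefficients are $0$ or $-(x-\mu_t)/(v_t+2h^2)$. These coefficients extend continuously to the compact range $h\in[0,\infty]$. As before, the initial vectors are bounded by $C\|y\|_{L^2[0,1]}$.

A subsequence therefore converges locally uniformly to a solution of a linear system with polynomial coefficients. Hence $\varphi_1/f_0$ extends to an entire function, and $f_0$ has no complex zeros. But $f_0$ is entire of order at most two. By Hadamard's factorization theorem it is the exponential of a quadratic, which contradicts $m_0\ge2$. □

## References

Basu, A., Lindsay, B.G., 1994. Minimum disparity estimation for continuous models: efficiency, distributions and robustness. Ann. Inst. Statist. Math. 46, 683–705.

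Briol, F.-X., Barp, A., Duncan, A.B., Girolami, M., 2019. Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

Chung, K.L., 1949. An estimate concerning the Kolmogoroff limit distribution. Trans. Amer. Math. Soc. 67, 36–50.

Cutler, A., Cordero-Braña, O.I., 1996. Minimum Hellinger distance estimation for finite mixture models. J. Amer. Statist. Assoc. 91, 1716–1723.

Dempster, A.P., Laird, N.M., Rubin, D.B., 1977. Maximum likelihood from incomplete data via the EM algorithm. J. Roy. Statist. Soc. B 39, 1–38.

Gassiat, E., Naulet, Z., 2026. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gassiat, E., van Handel, R., 2013. Consistent order estimation and minimal penalties. IEEE Trans. Inform. Theory 59, 1115–1128.

Ho, N., Nguyen, X., 2016. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. Ann. Statist. 44, 2726–2755.

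James, L.F., Priebe, C.E., Marchette, D.J., 2001. Consistent estimation of mixture complexity. Ann. Statist. 29, 1281–1296.

Marchette, D.J., Priebe, C.E., Rogers, G.W., Solka, J.L., 1996. Filtered kernel density estimation. Comput. Statist. 11, 95–112.

Nguyen, H., Le, D., Rinaldo, A., Ho, N., 2026. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005.

Priebe, C.E., Marchette, D.J., 2000. Alternating kernel and mixture density estimates. Comput. Statist. Data Anal. 35, 43–65.

Scott, D.W., 2001. Parametric statistical modeling by minimum integrated square error. Technometrics 43, 274–285.

Woo, M.-J., Sriram, T.N., 2006. Robust estimation of mixture complexity. J. Amer. Statist. Assoc. 101, 1475–1486.
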